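# SUFFICIENT CONDITIONS FOR A MINIMUM ALONG EXTREMALS OF FULLER TYPE, AND THE STABILITY OF OPTIMAL CHATTERING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In 1942 McShane(¹) proved a sufficiency theorem for the problem of Bolza in which nothing is assumed about normality and the multipliers may change with the variation. His argument is indirect and constructs no field. He ended with the suggestion that the smoothness of the extremal is inessential, and that a like theorem should hold for rectifiable curves. For extremals with finitely many corners there is now a satisfactory theory(²), in which each corner contributes a positive square to the second variation.

Infinitely many corners arise in very simple problems. Fuller(³) found that the curves minimizing $\int x^2dt$ subject to $|\ddot x|\le1$ "chatter": they come to rest after infinitely many reversals of $\ddot x$. Kupka, and Zelikin and Borisov(⁴), showed that in high enough dimension chattering *extremals* survive all small perturbations of the system, and the latter authors proved optimality in a number of problems by building fields. But we know of no test by the second variation for such curves. Agrachev(⁵) has pointed out that the stable chattering extremals were not known to be optimal, and that the common belief in the stability of optimal chattering had never been proved.

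We address both questions for systems

$$\dot x=f(x)+ug(x),\qquad |u|\le1,$$

with a single control. The corners are to accumulate only at points of the second order, as they do in Fuller's problem; this is a condition on the Lie brackets of $f$ and $g$ of length at most five.

Theorem I is a sufficiency theorem of McShane's kind for such extremals, under a nondegeneracy hypothesis on the corners. It needs no normality, and the multipliers may depend on the variation. The minimum is relative to controls near in the mean, and in two important cases it is strong. Theorem II shows that the condition is exact for normal extremals which chatter at finitely many places. Theorem III proves the optimality of short chattering arcs, and Theorem IV deduces that **in every dimension $n\ge4$ there is a nonempty open set of systems, each of which has a time-optimal trajectory with infinitely many corners.** Generic planar systems have no such trajectories(⁵). We do not settle the case $n=3$. Nor do we treat several controls, singular arcs of the first order, or McShane's parametric problem as such.

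The difficulty is that the weight of a corner tends to zero as the cube of its distance from the point of accumulation. The first order term then controls only the fifth power of the $L^1$ norm of the change in $u$, so the usual remainder estimates fail. We apply Goh's transformation(⁶) twice and control the remainders by a weighted inequality, after which McShane's argument can be carried through. The estimate at a single corner and the unweighted interpolation inequalities are familiar in other connections(⁷).

(¹) E. J. McShane, *Sufficient conditions for a weak relative minimum in the problem of Bolza*, Trans. Amer. Math. Soc. 52 (1942), 344–379, especially §15. For strong minima see M. R. Hestenes, ibid. 62 (1947), 509–535.

(²) A. A. Agrachev, G. Stefani and P. Zezza, SIAM J. Control Optim. 41 (2002), 991–1014; N. P. Osmolovskii and H. Maurer, *Applications to Regular and Bang-Bang Control*, SIAM, 2012; A. A. Agrachev and M. Motta, arXiv:2607.10434. For singular arcs of the first order see M. S. Aronna, J. F. Bonnans, A. V. Dmitruk and P. A. Lotito, Numer. Algebra Control Optim. 2 (2012), 511–546.

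(³) A. T. Fuller, J. Electronics and Control 15 (1963), 63–71.

(⁴) I. A. K. Kupka, *The ubiquity of Fuller's phenomenon*, in *Nonlinear Controllability and Optimal Control*, Dekker, 1990, 313–350; M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.

(⁵) A. A. Agrachev, *Some open problems*, in *Geometric Control Theory and Sub-Riemannian Geometry*, Springer, 2014, 1–13. Upper bounds for the complexity of generic chattering are due to F. Boarotto and M. Sigalotti, Ann. Inst. H. Poincaré C 36 (2019), 327–346.

(⁶) B. S. Goh, SIAM J. Control 4 (1966), 309–325.

(⁷) U. Felgenhauer, SIAM J. Control Optim. 41 (2003), 1843–1867; K. Beauchard and F. Marbach, J. Differential Equations 264 (2018), 3704–3774.

**2. Statement of the problem.** Let $f,g$ be vector fields on an open set in $\mathbb R^n$, and let $\theta,T^1,T^2$ be defined near the origin of a Euclidean space of parameters $\alpha$. All are of class $C^\infty$. A set $(x,u,\alpha)$, with $u$ measurable on $[t_1,t_2]$, is *admissible* if

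$$\dot x=f(x)+ug(x),\qquad |u|\le1, \tag{2.1}$$

$$x(t_1)=T^1(\alpha),\qquad x(t_2)=T^2(\alpha). \tag{2.2}$$

We are to minimize $\theta(\alpha)$. An integral whose integrand is linear in $u$ may be absorbed by adding a coordinate.

Put $[X,Y]=DY\,X-DX\,Y$. For words $I$ in the letters $0,1$ define

$$g_1=g,\qquad g_{0I}=[f,g_I],\qquad g_{1I}=[g,g_I],\qquad h_I=p\,g_I(x),$$

where $p$ is a row vector. We have $g_{11}=0$ and, by Jacobi's identity, $g_{1001}=g_{0101}$. Along solutions of (2.1) and

$$\dot p=-p\,(Df+u\,Dg) \tag{2.3}$$

we have

$$\dot h_I=h_{0I}+uh_{1I}. \tag{2.4}$$

We write $\sigma=h_1$, so that $\dot\sigma=h_{01}$. The pair $(x,p)$ is a *point of the second order* if

$$h_1=h_{01}=h_{001}=h_{0001}=h_{101}=h_{0101}=h_{1101}=0. \tag{2.5}$$

The brackets of length five enter through

$$a=h_{00001},\qquad b=h_{10001},\qquad \delta=\max_{|I|=2}|h_{I101}|.$$

In Fuller's problem $a=0$, $b=1$, $\delta=0$.

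Let $E=(\bar x,\bar u,0)$ be admissible, with $\bar x(t_1)=0$. A *multiplier* $\lambda=(\lambda_0,p)$ consists of a number $\lambda_0\ge0$ and a solution of (2.3) along $E$ satisfying the conditions of transversality and of Weierstrass,

$$\lambda_0D\theta(0)+p(t_1)DT^1(0)-p(t_2)DT^2(0)=0,\qquad \sigma\bar u=-|\sigma|\quad\text{a.e.} \tag{2.6}$$

For any other control $u$ we write

$$\tilde u=u-\bar u,\qquad v(t)=\int_{t_1}^t\tilde u,\qquad w(t)=\int_{t_1}^tv.$$

By (2.6), $\sigma\tilde u\ge0$. Integrals without limits extend over $[t_1,t_2]$.

Let $\Phi_t$ be the flow of $f+\bar ug$ from time $t_1$. Let $G_I(t,y)$ be the field $g_I$ pulled back by $\Phi_t$, and put $G=G_1$ and $p_1=p(t_1)$. Then $h_I(t)=p_1G_I(t,0)$, and the derivatives of $G$ with respect to $t$ are

$$\dot G=G_{01},\qquad \ddot G=G_{001}+\bar uG_{101}.$$

By Jacobi's identity,

$$\kappa(t)\equiv-p_1[\dot G,\ddot G](t,0)=b-h_{00101}-\bar u\,(h_{01101}-h_{10101}). \tag{2.7}$$

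Finally put

$$Y^1=T^1,\qquad Y^2=\Phi_{t_2}^{-1}\circ T^2,\qquad \Lambda=\lambda_0\theta-p_1(Y^2-Y^1).$$

Transversality says that $D\Lambda(0)=0$.

**3. Statement of the theorems.** Fix a nonempty closed set $S\subset[t_1,t_2]$, and let $d(t)$ be the distance from $t$ to $S$. The components of $[t_1,t_2]\setminus S$ are called *gaps*.

A multiplier is *adapted* if at each point of $S$ it satisfies (2.5), $\delta=0$ and $b\ge0$. It is *regular* if in addition $b>0$ on $S$, $\sigma$ does not vanish at an end point $t_1$ or $t_2$ lying outside $S$, and for some $c>0$

$$|\sigma|+d\,|\dot\sigma|\ge c\,d^4\qquad(t_1\le t\le t_2). \tag{3.1}$$

The inequality $b>0$ is the strengthened Clebsch condition of the second order. Condition (3.1) says that each corner is simple at its own scale. We shall see in §9 that it is automatic near $S$ in the classical case $g_{101}\equiv0$, $|a|<b$.

Suppose that a regular multiplier exists. We fix one, and denote its function $\sigma$ by $\sigma^\circ$. The zeros $e_k$ of $\sigma^\circ$ in the gaps are simple, and we call them the *corners*. Between them $\bar u=\pm1$.

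A *variation set* $\eta=(\alpha,v_*,w_*,w)$ consists of a vector, two numbers and a function $w\in L^2(t_1,t_2)$, with the following properties.

(i) On each gap $w$ is continuous, and linear between corners. Its slope is denoted by $v$, and the jump of $v$ at $e_k$ by $\mu_k$.

(ii) $\int d^2v^2+\sum d(e_k)^3\mu_k^2<\infty$.

(iii) If $t_1\notin S$, then $v(t_1)=w(t_1)=0$. If $t_2\notin S$, then $v_*=v(t_2)$ and $w_*=w(t_2)$.

Displacing $e_k$ by $\xi$ produces $\mu_k=\pm2\xi$. The displacements need not be summable, and nothing is required to match across $S$.

With all fields evaluated at $y=0$, define

$$\zeta_\eta(t)=DY^1(0)\alpha+\int_{t_1}^tw\ddot G,\qquad L(\eta)=\{\zeta_\eta+v_*G-w_*\dot G\}_{t=t_2}-DY^2(0)\alpha .$$

The variation set is *admissible* if $L(\eta)=0$. For an adapted multiplier we put

$$\begin{aligned}\Omega(\eta)={}&D^2\Lambda(0)(\alpha,\alpha)+\int(\kappa w^2+2w\,p_1D\ddot G\,\zeta_\eta)\\&+p_1\{2(v_*DG-w_*D\dot G)\zeta_\eta+v_*^2DG\,G-2v_*w_*DG\,\dot G+w_*^2D\dot G\,\dot G\}_{t=t_2},\end{aligned}$$

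and we define the *second variation* by

$$J_2(\eta,\lambda)=\Omega(\eta)-\int h_{101}v^2+\tfrac12\sum|\dot\sigma(e_k)|\,\mu_k^2. \tag{3.2}$$

It is finite by (ii) and Lemma 1 below. The deviation of an admissible set $(x,u,\alpha)$ from $E$ will be measured by

$$\gamma=|\alpha|^2+v(t_2)^2+w(t_2)^2+\int w^2+\int\sigma^\circ\tilde u,$$

which vanishes only for $E$ itself.

THEOREM I. *Let $E$ have a regular multiplier. Suppose that for each admissible variation set $\eta\ne0$ there is an adapted multiplier $\lambda$ with $J_2(\eta,\lambda)>0$. Then there are positive numbers $c,\epsilon$ such that*

$$\theta(\alpha)-\theta(0)\ge c\gamma \tag{3.3}$$

*for all admissible sets with $|\alpha|+\int|\tilde u|<\epsilon$.*

*If moreover $g(\bar x(t))$ never vanishes, and either $|\bar u|=1$ almost everywhere or $g_{101}\equiv0$, then $c,\epsilon$ can be so chosen that (3.3) holds whenever $|\alpha|+\max|x-\bar x|<\epsilon$. Thus $E$ then gives a proper strong relative minimum.*

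THEOREM II. *Let $E$ have a regular multiplier $\lambda$ with $\lambda_0=1$ and with $|a|<b$ on $S$. Let $S$ consist of finitely many points and intervals, and let $E$ be normal, in the sense that $L$ maps the variation sets onto $\mathbb R^n$.*

*If $E$ minimizes $\theta$ among admissible sets with $|\alpha|+\int|\tilde u|$ small, then $J_2(\eta,\lambda)\ge0$ for all admissible $\eta$. Inequality (3.3) holds in such a neighborhood if and only if $J_2(\eta,\lambda)>0$ for all admissible $\eta\ne0$.*

In the next theorem $\delta$ need not vanish. This is what permits us to reach dimension four.

THEOREM III. *For each $a_0\in(0,1)$ there is a $\delta_0>0$ with the following property. Let $(x_*,p_*)$ be a point of the second order at which*

$$b>0,\qquad |a|\le a_0b,\qquad \delta\le\delta_0b,\qquad p_*f(x_*)<0,$$

*and at which $g$ and $[f,g]$ are linearly independent. Then (2.1) has a solution $\bar x$ with $\bar x(0)=x_*$ whose control takes the values $\pm1$ and switches infinitely often on each side of $t=0$. For all small $\tau$, the arc $-\tau\le t\le\tau$ is the only solution of (2.1) which passes from $\bar x(-\tau)$ to $\bar x(\tau)$ in a time at most $2\tau$.*

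THEOREM IV. *For each $n\ge4$ there is a pair $(f,g)$ on the unit ball of $\mathbb R^n$ such that every smooth pair sufficiently close to it in $C^4$ has a time-optimal trajectory with infinitely many corners. For $n\ge14$ the pairs having such a trajectory through a prescribed point contain an open dense set.*

**4. Some inequalities.** We use two kinds of constants. The letter $K$ denotes constants which may depend on the data and the multiplier, but not on the comparison curve; they remain bounded when the interval shrinks. The letters $C,c$ denote positive constants depending only on bounds for $|a|,|b|,\delta+Kd$ and on the constant in (3.1). The distinction matters only for Theorem III.

Write $s_0,s_1,s_2,s_3$ for $h_1,h_{01},h_{001},h_{0001}$. By (2.4),

$$\dot s_0=s_1,\qquad \dot s_1=s_2+uh_{101},\qquad \dot s_2=s_3+uh_{0101},\qquad \dot s_3=a+ub. \tag{4.1}$$

LEMMA 1. *Let $(x,p)$ solve (2.1) and (2.3) with any control, and let (2.5) hold at the time $t^*$. Let $d=|t-t^*|$, and let $\delta$ be evaluated at $t^*$. Then*

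$$|h_{I101}|\le4(\delta+Kd)\,d^{\,2-|I|}\quad(|I|\le2),\qquad |s_j|\le Cd^{\,4-j},\qquad|\ddot\sigma|\le Cd^2. \tag{4.2}$$

*For $t\ge t^*$, $l\ge0$ and $d'=t+l-t^*$,*

$$\Big|\sigma(t+l)-\sum_{j=0}^3s_j(t)\frac{l^j}{j!}-\int_t^{t+l}\frac{(t+l-s)^3}{6}(a+ub)\,ds\Big|\le C(\delta+Kd')\,d'^4. \tag{4.3}$$

The first estimate holds for $|I|=2$ because the $h_I$ are Lipschitzian. It follows for $|I|=1$ and then for $|I|=0$ by integrating (2.4) from $t^*$. The remaining statements follow by integrating (4.1).

We shall use twice the following remark. If $|\tilde u|\le2$, and $m_-,m_+$ are the integrals of $|\tilde u|$ over the parts of an interval $Q$ to the left and right of a point $e$, then

$$\int_Q|t-e|\,|\tilde u|\,dt\ge\tfrac14(m_-^2+m_+^2). \tag{4.4}$$

Indeed the left member is least when the mass is packed against $e$ with density 2.

LEMMA 2. *Let (2.5) hold on $S$, let (3.1) hold, and let $\sigma\tilde u\ge0$. Each gap can be cut, in a locally finite way, into intervals $Q$ on which $d$ is comparable with the length $|Q|$ and*

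$$|Q|^3\Big\{\Big(\int_Q|\tilde u|\Big)^2+\max_Qv^2\Big\}\le C\int_Q(\sigma\tilde u+w^2). \tag{4.5}$$

*Moreover*

$$M\equiv\int(w^2+v^4+d^2v^2)\le C\int(\sigma\tilde u+w^2)+2|v^3w|(t_2), \tag{4.6}$$

$$\int v^2\le|vw|(t_2)+\|w\|_2\|\tilde u\|_2. \tag{4.7}$$

Cut each gap geometrically, starting from its point farthest from $S$, so that $|Q|=\nu d_Q$, where $d_Q=\min_Qd$. By (3.1) and (4.2), if $\nu$ is a small constant, then throughout $Q$ either $|\sigma|\ge cd_Q^4$ or $|\dot\sigma|\ge cd_Q^3$. In either case

$$|\sigma(t)|\ge cd_Q^3|t-e|\qquad(t\in Q),$$

where $e$ minimizes $|\sigma|$ on $Q$. So (4.4) bounds the first term of (4.5).

If $m=\min_Q|v|$, then $\int_Qw^2\ge m^2|Q|^3/12$, while $\max_Q|v|\le m+\int_Q|\tilde u|$. This proves (4.5), and summation bounds $\int d^2v^2$.

Integration by parts gives

$$\int v^4=(v^3w)(t_2)-3\int v^2w\tilde u\le|v^3w|(t_2)+\tfrac12\int v^4+18\int w^2,$$

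which completes (4.6). Finally $\int v^2=(vw)(t_2)-\int w\tilde u$, which gives (4.7).

**5. A change of variables.** Let $x$ be a solution of (2.1) near $\bar x$, and suppose that $\rho=\max(|v|+|w|)$ is small. Define $y,z,\zeta$ by

$$x=\Phi_t(y),\qquad y=\exp(vG)(z),\qquad z=\exp(-w\dot G)(\zeta),$$

where each exponential is the flow of the field frozen at the time $t$. Then $\dot y=\tilde uG(t,y)$ and $\zeta(t_1)=y(t_1)$.

The derivative of $\exp(vX)$ with respect to $X$ in the direction $X'$ is $D\exp(vX)\int_0^v\exp(sX)^*X'ds$, where

$$\exp(sX)^*X'=X'+s[X,X']+\tfrac12s^2[X,[X,X']]+\cdots.$$

Therefore

$$\dot z=-\int_0^v\exp(sG)^*\dot G\,ds,\qquad \dot\zeta=-\int_0^{-w}\exp(s\dot G)^*\ddot G\,ds+\exp(-w\dot G)^*Z,$$

where $Z=-\int_0^v(\exp(sG)^*\dot G-\dot G)\,ds$. On expanding we find, with all fields evaluated at $(t,\zeta)$,

$$\begin{aligned}\dot\zeta={}&w\ddot G-\tfrac12w^2[\dot G,\ddot G]-\tfrac12v^2G_{101}\\&+\tfrac12v^2w[\dot G,G_{101}]-\tfrac16v^3G_{1101}-\tfrac1{24}v^4G_{11101}+O(\rho(w^2+v^4)).\end{aligned} \tag{5.1}$$

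If $g_{101}\equiv0$ then $Z=0$, and no term containing $v$ occurs. At $t=t_2$, with the fields now evaluated at the origin,

$$y=\zeta+vG-w\dot G+(vDG-wD\dot G)\zeta+\tfrac12(v^2DG\,G-2vw\,DG\,\dot G+w^2D\dot G\,\dot G)+\cdots, \tag{5.2}$$

the omitted terms being of the third order in $(\zeta,v,w)$. We note also that

$$(v\sigma-w\dot\sigma)(t_2)+\int w\ddot\sigma=\int\sigma\tilde u. \tag{5.3}$$

LEMMA 3. *Let $p$ solve (2.3) along $E$ and satisfy (2.5) on $S$. Let $\delta$ denote its greatest value on $S$, and put $\|\zeta\|=\max|\zeta|$. Then*

$$p_1(\zeta(t_2)-\zeta(t_1))=\int\{w\,p_1\ddot G(t,\zeta)+\tfrac12\kappa w^2-\tfrac12h_{101}v^2\}+R,$$

$$|R|\le C\delta M+K(\rho+\|\zeta\|)M+K\|\zeta\|\int v^2 .$$

*The last term may be omitted if $g_{101}\equiv0$.*

Multiply (5.1) by $p_1$, and replace $\zeta$ by 0 in every term except the first. The error is at most $K\|\zeta\|\int(w^2+v^2)$. Since $[g_{01},g_{101}]=g_{01101}-g_{10101}$, Lemma 1 bounds the three explicit terms on the second line by

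$$C(\delta+Kd)(v^2|w|+d|v|^3+v^4).$$

The part containing $\delta$ has integral at most $C\delta M$. The other part is at most $K\rho(d|v||w|+d^2v^2+d|v|^3)$, whose integral is at most $K\rho M$. This proves the lemma.

For an admissible set write $\hat\eta=(\alpha,v(t_2),w(t_2),w)$. Although this is not a variation set, the formulas for $L$ and $\Omega$ apply to it.

LEMMA 4. *Let $E$ have a regular multiplier. Consider admissible sets along which $\alpha\to0$, $\rho\to0$ and $x\to\bar x$ uniformly. Suppose that either $\|\tilde u\|_2\to0$ or $g_{101}\equiv0$. Then $L(\hat\eta)=o(\gamma^{1/2})$, and for every adapted multiplier*

$$\lambda_0(\theta(\alpha)-\theta(0))=\int\sigma\tilde u+\tfrac12\Omega(\hat\eta)-\tfrac12\int h_{101}v^2+o(\gamma). \tag{5.4}$$

By (5.3), $\gamma\to0$. Lemma 2, applied to $\sigma^\circ$, gives $M\le K\gamma$. If $\|\tilde u\|_2\to0$, then (4.7) gives $\int v^2=o(\gamma^{1/2})$; in the other case this integral does not enter. Hence by (5.1)

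$$\|\zeta\|=O(\gamma^{1/2}),\qquad \|\zeta-\zeta_{\hat\eta}\|=o(\gamma^{1/2}).$$

The first assertion now follows from (5.2) and the condition $y(t_2)=Y^2(\alpha)$.

For the second, observe that

$$\lambda_0\theta(\alpha)=\Lambda(\alpha)+p_1(y(t_2)-y(t_1)).$$

Expand $\Lambda$, and apply (5.2) and Lemma 3, in which $\delta=0$ and hence $R=o(\gamma)$. By (5.3) the linear terms add up to $\int\sigma\tilde u$. The quadratic terms are those in (5.4).

**6. A convergence lemma.** Suppose that Theorem I is false. Then there are admissible sets $(x_j,u_j,\alpha_j)$, distinct from $E$ and tending to $E$ in the sense in question, such that

$$\theta(\alpha_j)-\theta(0)<\epsilon_j^2/j,\qquad\text{where }\epsilon_j^2=\gamma_j. \tag{6.1}$$

Lemma 4 applies to them. This is clear if $\int|\tilde u_j|\to0$. In the case of the strong minimum, (2.1) shows that $\int_{t_1}^t\tilde u_jg(\bar x)\to0$ for every $t$. Since $g(\bar x)\ne0$, every weak limit of the $\tilde u_j$ is zero, and so $\rho_j\to0$. If also $|\bar u|=1$, then $\int|\tilde u_j|=-\int\bar u\tilde u_j\to0$.

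LEMMA 5. *Along a subsequence, $\hat\eta_j/\epsilon_j$ converges to an admissible variation set $\eta$. The convergence of $w_j/\epsilon_j$ is weak in $L^2$, and uniform on compact subsets of the gaps. For every adapted multiplier,*

$$\liminf\epsilon_j^{-2}\int\sigma\tilde u_j\ge\tfrac14\sum|\dot\sigma(e_k)|\mu_k^2,\qquad \lim\epsilon_j^{-2}\int h_{101}v_j^2=\int h_{101}v^2. \tag{6.2}$$

By the definition of $\gamma$ we may suppose that the first three components of $\hat\eta_j/\epsilon_j$ converge, and that the fourth converges weakly.

On a compact subinterval of a gap, (4.5) shows that $v_j/\epsilon_j$ is bounded and of bounded variation, uniformly in $j$. If the subinterval contains no corner, then $|\sigma^\circ|$ has a positive lower bound on it, so the variation is $O(\epsilon_j)$. After a diagonal selection, therefore, $v_j/\epsilon_j$ converges boundedly on compact subsets of the gaps, except perhaps at the corners, to a function $v$ which is constant between corners. This gives the uniform convergence of $w_j/\epsilon_j$, together with (i) and (iii).

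At a corner $\bar u$ changes sign. Hence $\sigma(e_k)=0$, and $\tilde u_j$ has opposite signs on the two sides of $e_k$. For a small interval $Q$ about $e_k$, (4.4) gives

$$\int_Q|t-e_k||\tilde u_j|\ge\tfrac14\Big(\int_Q\tilde u_j\Big)^2=\tfrac14\epsilon_j^2(\mu_k^2+o(1)).$$

On $Q$ the ratio $|\sigma(t)|/|t-e_k|$ is as near $|\dot\sigma(e_k)|$ as we please, and everywhere $\sigma\tilde u_j\ge0$. Summing over any finite number of corners, we obtain the first part of (6.2).

Applied to $\sigma^\circ$, this inequality and (3.1) show that the sum in (ii) is finite. The integral in (ii) is finite by (4.6) and Fatou's lemma.

Since $|h_{101}|\le Kd^3$, the set where $d<r$ contributes at most $Kr$ to $\epsilon_j^{-2}\int h_{101}v_j^2$, and likewise to $\int h_{101}v^2$. On the remaining set we have bounded convergence. This proves the second part of (6.2).

Finally $L(\eta)=0$, by Lemma 4 and the weak continuity of $L$.

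**7. Proof of Theorem I.** The functions $\zeta_{\hat\eta_j}/\epsilon_j$ converge uniformly to $\zeta_\eta$. Hence all terms of $\Omega(\hat\eta_j)/\epsilon_j^2$ converge to the corresponding terms of $\Omega(\eta)$, except perhaps $\epsilon_j^{-2}\int\kappa w_j^2$.

*First case: $\eta\ne0$.* Choose an adapted multiplier with $J_2(\eta,\lambda)>0$. By (2.7), $\kappa\ge-Kr$ on the set where $d<r$. There the integral of $(\kappa+Kr)w^2$ is weakly lower semi-continuous, and elsewhere $w_j/\epsilon_j$ converges uniformly. Letting $r\to0$, we obtain

$$\liminf\epsilon_j^{-2}\int\kappa w_j^2\ge\int\kappa w^2 .$$

Divide (5.4) by $\epsilon_j^2$, and use (6.1), (6.2) and $\lambda_0\ge0$. We find $J_2(\eta,\lambda)\le0$, a contradiction.

*Second case: $\eta=0$.* We use the regular multiplier. For small $r$, its function $\kappa$ has a positive lower bound on the set where $d<r$. Outside this set $w_j/\epsilon_j\to0$ uniformly. So (5.4), (6.1) and (6.2) imply

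$$\epsilon_j^{-2}\Big(\int\sigma^\circ\tilde u_j+\int w_j^2\Big)\to0 .$$

The other three terms of $\gamma_j/\epsilon_j^2$ also tend to zero, since $\eta=0$. But $\gamma_j/\epsilon_j^2=1$. This contradiction completes the proof.

**8. The necessary condition.** Assume the hypotheses of Theorem II. We first determine the spacing of the corners near a point $t^*\in S$ which is an end of a gap. Suppose that the gap lies to the right of $t^*$; the other case is symmetric. Near $t^*$ we have $b-|a|\ge m>0$.

If there is no corner in $(t,t+l)$, then $a+\bar ub$ has there the sign opposite to that of $\sigma$. With $d=t-t^*\ge0$, Lemma 1 gives

$$0\le|\sigma(t+l)|\le Cd(d+l)^3-ml^4/24+K(d+l)^5 .$$

Thus $l\le Kd$ near $t^*$, and in particular the corners accumulate at $t^*$. On the other hand $|\dot\sigma(e_k)|\ge cd(e_k)^3$ and $|\ddot\sigma|\le Cd^2$, so the next corner is at a distance at least $cd(e_k)$. The distance between consecutive corners is therefore comparable with $d$.

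For a linear function $w$ on an interval of length $l$, the integral of $w^2$ is comparable with $l$ times the sum of the squares of the end values, and is at least $l^3v^2/12$. Hence the quantity in (ii) is at most $K\int w^2$. It follows that $L$ and $J_2$ are continuous in the norm given by

$$\|\eta\|^2=|\alpha|^2+v_*^2+w_*^2+\int w^2 .$$

Call $\eta$ *elementary* if it has the following form. The function $w$ is the double integral from $t_1$ of finitely many masses $\mu_k$ at the corners and of a smooth function $\psi$ with compact support interior to $S$; and $v_*,w_*$ are the values of $\dot w,w$ at $t_2$.

The elementary sets are dense. To see this, replace by zero the values of $w$ at all corners very near $S$, and approximate $w$ in the interior of $S$ by a smooth function of compact support. If $t_2\in S$, we must also restore $v_*,w_*$. For this we add the function $w_*+v_*(t-t_2)$, cut off at a small distance from $t_2$. The cutting is done smoothly if $t_2$ ends an interval of $S$, and otherwise linearly between two consecutive corners. All these changes are arbitrarily small in $L^2$.

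It follows that $L$ maps the elementary sets onto $\mathbb R^n$, and that the admissible elementary sets are dense among the admissible ones.

To each small elementary set there corresponds a control, obtained by adding $\psi$ to $\bar u$ and displacing $e_k$ by $\mu_k/(\bar u(e_k-)-\bar u(e_k+))$. This control satisfies $|u|\le1$, because in the interior of $S$ equations (4.1) give $\bar u=-a/b$. Start the trajectory at $T^1(\alpha)$. On a finite-dimensional space of elementary sets, $y(t_2)-Y^2(\alpha)$ is then a smooth function whose differential at zero is $L$.

Let $\eta$ be elementary and admissible. The implicit function theorem yields admissible sets corresponding to elementary sets $\epsilon\eta+o(\epsilon)$. For these,

$$\int\sigma\tilde u=\tfrac14\epsilon^2\sum|\dot\sigma(e_k)|\mu_k^2+o(\epsilon^2).$$

By Lemma 4,

$$\theta(\alpha)-\theta(0)=\tfrac12\epsilon^2J_2(\eta,\lambda)+o(\epsilon^2),\qquad \gamma\ge\epsilon^2\|\eta\|^2+o(\epsilon^2).$$

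So a minimum implies $J_2\ge0$, and (3.3) implies $J_2\ge2c\|\eta\|^2$. By density these inequalities hold for all admissible $\eta$. With Theorem I, this proves Theorem II.

**9. Existence of chattering extremals.** That chattering extremals issue from points such as those of Theorem III is the discovery of Kupka and of Zelikin and Borisov(⁴). We give a direct proof, because we need (3.1) with a constant depending only on $a_0$.

Multiply $p_*$ by a positive number so that $b=1$ at $(x_*,p_*)$. In this section and the next, $C,c$ depend only on $a_0$. We write $\delta'=\delta+K\tau$, where $\delta$ is evaluated at $(x_*,p_*)$ and all times considered lie in $[-2\tau,2\tau]$. We can make $\delta'$ small by choosing first $\delta_0$ and then $\tau$.

LEMMA 6. *If $\delta'$ is less than a constant depending only on $a_0$, there is a solution of (2.1) and (2.3) on $[-\tau,\tau]$, passing through $(x_*,p_*)$ at $t=0$, such that*

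$$\sigma\bar u=-|\sigma|,\qquad |\sigma|+|t||\dot\sigma|\ge ct^4 .$$

*Its corners accumulate at 0 from both sides.*

The substitution $(t,f,g,p)\to(-t,-f,-g,-p)$ preserves $\sigma,a,b,\delta$. So it is enough to consider $t\ge0$.

Start at $(x_*,p_*)$ with $u=1$ on a short interval $[0,\iota]$. Continue with a solution for which $\sigma u=-|\sigma|$. Such a solution exists by Filippov's theorem(⁸), since the differential inclusion so defined is upper semi-continuous, with nonempty compact convex values. Lemma 1 applies with $t^*=0$.

Consider the function

$$V=s_1s_2-s_0s_3,$$

which in Fuller's problem is, apart from sign, the product of state and costate. By (4.2), $|V|\le Ct^5$. Integrating (4.1), we find

$$V(\iota)\ge\{(1+a)^2/24-C\delta'\}\iota^5\ge c\iota^5 .$$

For $t>\iota$,

$$\dot V=s_2^2-s_0(a+ub)+u(s_2h_{101}+s_1h_{0101})\ge c|\sigma|-C\delta't^4. \tag{9.1}$$

Suppose that $\iota\le t\le\tau$ and $V(t)=r^5>0$. Then $|s_j(t)|\ge r^{4-j}/2$ for at least one $j$. Put $l=\nu r$, where $\nu<1$ is so small that $l\le t$. All norms on the space of cubic polynomials are equivalent, so (4.3) gives

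$$\int_t^{t+l}|\sigma|\ge c\sum_j|s_j(t)|l^{j+1}-Cl^5-C\delta't^5\ge(c\nu^4-C\nu^5)r^5-C\delta't^5 .$$

Fix $\nu$ so that the coefficient of $r^5$ is positive. By (9.1) there is a $c_1>0$, depending only on $a_0$, such that

$$V(t+\nu r)\ge(1+2c_1)^5r^5-C\delta't^5. \tag{9.2}$$

Choose $c_0\le c_1/\nu$ so small that $V(\iota)\ge(c_0\iota)^5$. If $r\ge c_0t$ and $\delta'$ is small enough, then (9.2) gives

$$V(t+\nu r)^{1/5}\ge(1+c_1)r\ge c_0(t+\nu r),$$

and by (9.1) we have $V\ge r^5/2$ throughout $[t,t+\nu r]$. Each such step multiplies $t$ by a factor between $1+\nu c_0$ and 2. By induction, $V\ge ct^5$ on $[\iota,\tau]$, with $c$ independent of $\iota$.

Let $\iota\to0$. A subsequence of the trajectories converges uniformly, and their controls converge weakly. The limit solves (2.1) and (2.3), and satisfies $\sigma\bar u=-|\sigma|$ and $V\ge ct^5$. Since $|s_3|\le Ct$ and $|s_2|\le Ct^2$, the required inequality follows.

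In particular the positive zeros of $\sigma$ are simple. If there were none near 0, then $\bar u$ would be constant there, and (4.3) would give $\sigma=(a+\bar u)t^4/24+O(\delta't^4)$. Thus $\sigma$ would have the sign of $\bar u$, which is impossible. The lemma is proved.

The same computation justifies a remark made in §3. Let $g_{101}\equiv0$, let $S$ be the set of all times at which a given multiplier satisfies (2.5), and suppose that $|a|<b$ on $S$. The terms containing $\delta'$ are then absent from (9.1) and (9.2). So $V>0$ just to the right of the left end $t^*\in S$ of a gap. Iterating (9.2) from times arbitrarily near $t^*$, we get $V\ge c(t-t^*)^5$ on an interval whose length is independent of the gap, unless $t_2$ is reached first. The right ends are treated by reversing the time. Hence there are only finitely many gaps, and (3.1) holds near $S$.

(⁸) A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988, §7.

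**10. Proof of Theorem III.** Take the extremal of Lemma 6, and put $[t_1,t_2]=[-\tau,\tau]$ and $S=\{0\}$. We move the origin to $\bar x(-\tau)$. By (2.3) the function $pf-|\sigma|$ is constant along the extremal. Its value is $H=p_*f(x_*)<0$.

Suppose that a control $u$, starting at the time $-\tau$, carries $\bar x(-\tau)$ to $\bar x(\tau)$ in the time $2\tau-\xi$, where $\xi\ge0$. Extend it to $[-\tau,\tau]$ by a constant $u_+=\pm1$ such that $\sigma(\tau)u_+=-|\sigma(\tau)|$. For small $\tau$ the trajectory stays near $x_*$, and $\rho$ and $\|\zeta\|$ are at most $K\tau$. Also $y(-\tau)=0$, and

$$y(\tau)=\xi X+O(\xi^2),\qquad p_1X=H, \tag{10.1}$$

where $X$ is the value at the origin of the pull-back of $f+u_+g$ by $\Phi_\tau$.

By (5.1) and the inequality of Schwarz,

$$\|\zeta\|\le K\int(|w|+v^2)\le K(\tau M)^{1/2}. \tag{10.2}$$

The vectors $f,g,[f,g]$ are independent at $x_*$, since $p_*$ annihilates the last two but not the first. Hence $X$, $G(\tau,0)$, $\dot G(\tau,0)$ are independent, uniformly for small $\tau$. Comparing (10.1) with (5.2), we obtain

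$$\xi+|v(\tau)|+|w(\tau)|\le K\|\zeta\|\le K(\tau M)^{1/2}. \tag{10.3}$$

The last term of (4.6) is therefore at most $K\tau M$, and for small $\tau$

$$M\le C\int(\sigma\tilde u+w^2). \tag{10.4}$$

Now compute $p_1y(\tau)$ from (5.2), (5.3) and Lemma 3. By (10.2) and (10.3), the nonlinear terms of (5.2) are at most $K\tau M$. So are the error made in replacing $\ddot G(t,\zeta)$ by $\ddot G(t,0)$, and the last two terms in the bound for $R$. By (2.7) and (4.2), $\kappa\ge\frac12$ and $|h_{101}|\le C\delta't^2$. Thus

$$p_1y(\tau)\ge\int\sigma\tilde u+\tfrac14\int w^2-(C\delta+K\tau)M .$$

On the other hand, (10.1) and (10.3) give $p_1y(\tau)\le H\xi+K\tau M\le K\tau M$. With (10.4) we conclude that

$$\int(\sigma\tilde u+w^2)\le(C\delta+K\tau)\int(\sigma\tilde u+w^2).$$

Here $C$ depends only on $a_0$. Choose $\delta_0$ so that $C\delta_0<\frac12$, and then $\tau$ so that $K\tau<\frac12$. It follows that $w=0$, whence $u=\bar u$, and $\xi=0$ by (10.3). This proves Theorem III.

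**11. An example.** To prove Theorem IV we exhibit a point of the second order which no small perturbation can remove. In $\mathbb R^n$, $n\ge4$, let

$$g=\partial_1,\qquad f=x_1\partial_2+x_2\partial_3+(P-1)\partial_4,$$

$$P=\tfrac12x_2^2+\tfrac12x_1^2x_3+\tfrac16x_1^3x_2+\tfrac14\epsilon\,x_1^2x_4^2\qquad(0<\epsilon<1).$$

Let subscripts on $P$ denote partial derivatives. Then

$$g_{01}=-\partial_2-P_1\partial_4,\qquad g_{101}=-P_{11}\partial_4,\qquad g_{001}=\partial_3+W\partial_4,$$

where

$$W=P_2-fP_1+P_1P_4=x_2-x_1x_2+\epsilon x_1x_4+O(|x|^3).$$

Hence, apart from terms $O(|x|^2)$,

$$g_{0001}=(1-\epsilon)x_1\partial_4,\qquad g_{101}=-x_3\partial_4,\qquad g_{1101}=-x_2\partial_4,\qquad g_{0101}=(\epsilon x_4-x_2)\partial_4. \tag{11.1}$$

At $x_*=0$, $p_*=dx_4$, equations (2.5) hold, $p_*f=-1$, and $g,g_{01}$ are independent. From (11.1) we read off

$$a=0,\qquad b=1-\epsilon,\qquad h_{00101}=-\epsilon,\qquad h_{10101}=h_{01101}=h_{11101}=0 .$$

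Take $a_0=\frac12$, and fix $\epsilon$ so small that $\epsilon<\delta_0(1-\epsilon)$. All the inequalities of Theorem III then hold strictly.

Regard (2.5) as seven equations for $x_1,\dots,x_4$ and the first three components of $p$, the other coordin. being held fixed. The first three equations have a nonsingular Jacobian with respect to these components of $p$. By (11.1), the differentials of the last four are

$$(1-\epsilon)\,dx_1,\qquad -dx_3,\qquad \epsilon\,dx_4-dx_2,\qquad -dx_2,$$

which are independent because $\epsilon\ne0$. So the whole Jacobian is nonsingular.

The seven functions involve derivatives of $f,g$ of order at most three, and $a,b,\delta$ involve derivatives of order at most four. By the implicit function theorem, every smooth pair sufficiently close to $(f,g)$ in $C^4$ has a nearby point of the second order. The other hypotheses of Theorem III persist at that point. This proves the first part of Theorem IV.

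For the second part, consider the fourteen fields consisting of $f$, the seven fields in (2.5), and the six fields which define $a,b,\delta$. They form a basis of the free nilpotent Lie algebra of step five on two generators, and so they are independent on the corresponding 14-dimensional group. Consequently, for $n\ge14$, the 4-jets for which they are dependent at a prescribed point $x_*$ form a proper algebraic set. For any pair whose jet lies outside this set we can choose $p_*$ so that $p_*f=-1$, $b=1$, and the other twelve fields are annihilated. Theorem III applies, and the proof is complete.
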